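# The Infinite Push Bound: A Short Proof of a Corrected Generalization Theorem for Ranking at the Top of the List

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Infinite Push algorithm of Agarwal (2011) seeks to rank as many positive instances as possible above every negative one. Its statistical guarantee is a covering number bound, whose published proof leaves out the covering step. We show that the bound is false as printed, already for two functions on four points. We then give a short, complete proof of a corrected bound, using one function and one negative instance per ball of the cover. The result yields the published inequality, with its factor $2n$ removed, when the margin loss is read as the ramp loss. For the original step loss it yields the same inequality once one margin is moved by $\epsilon\gamma/2$, and no smaller move suffices in general.

**Keywords:** Bipartite ranking; Infinite Push; generalization bounds; covering numbers; margins.

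## 1 Introduction

In many uses of ranking, such as document search and the screening of chemical compounds, only the first few items are ever inspected. Rudin [9] addressed this with the P-Norm Push and proved a generalization bound for its $l_p$-norm risk, for finite $p$. Agarwal [1] introduced the Infinite Push for $p=\infty$ and stated a corresponding bound [1, Theorem 5.1]. Later work has produced sparse and faster algorithms [8, 6], as well as bounds for other criteria: ranking positives above most negatives [6], the partial AUC [7], and predictive values [10]. We know of no other proof of Agarwal's bound, and of no earlier correction to it.

The argument in [1] has two stages. The first treats a fixed function: it splits the deviation in two, compares two maxima term by term, and applies Hoeffding's inequality at each of the $n$ negative examples. The second extends this to a class of functions, and is left to standard techniques.

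In this paper, we replace both stages by one short argument. We do not prove the printed statement in full generality, because it is false: the omitted stage cannot be carried out for the loss defined in [1]. Our contributions are the following:

- We give a four-point counterexample to the printed statement.
- We prove a corrected bound for arbitrary classes and distributions. The proof needs no comparison of maxima, no union bound over the negatives, and no Lipschitz surrogate. Its only outside tool is Hoeffding's inequality.
- We recover the published covering radius and exponent, without the factor $2n$, under any one of three repairs: a ramp loss, a small change of margin, or a bounded density for the positive scores.
- We show that the change of margin is the smallest possible.

Several ingredients come from earlier work. The probability that all $n$ negatives miss the worst region is the key term of [1]. Applying a concentration inequality to the positives with a negative held fixed follows [9, 1]. Paying for a sup-norm approximation with part of the margin is classical [3, 2], as is the ramp loss [5, 9]. That a single top negative determines the empirical risk is noted in [1] and used algorithmically in [6]. The simplification here lies in the choice of the one function and the one negative to be examined.

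Section 2 gives the setting and the counterexample. Section 3 states the corrected bound, Section 4 shows that the correction is optimal, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal D=(\mathcal D_+,\mathcal D_-)$ be a pair of distributions on an instance space $X$. The sample $S=(S_+,S_-)$ consists of positives $x_1^+,\dots,x_m^+\sim\mathcal D_+$ and negatives $x_1^-,\dots,x_n^-\sim\mathcal D_-$, all independent. Let $\mathcal F$ be a nonempty class of measurable functions $f:X\to\mathbb R$, and let $\mathcal N(\mathcal F,r)$ be the least number of sup-norm balls of radius $r$ that cover it. We take this number to be finite, since otherwise the bounds are vacuous. Centers may be arbitrary, so our upper bounds also hold if they are required to lie in $\mathcal F$. Probabilities of events of the form "$\exists f$" may be read as outer probabilities.

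By a *loss* we mean a non-increasing function $\phi:\mathbb R\to[0,1]$. Write
$$\ell_\phi(f,x^+,x^-)=\phi\big(f(x^+)-f(x^-)\big),\qquad \ell_\phi(f,\mathcal D_+,x^-)=\mathbf E_{x^+\sim\mathcal D_+}\big[\ell_\phi(f,x^+,x^-)\big],$$
and define
$$R^\phi_\infty(f;S)=\max_{1\le j\le n}\frac1m\sum_{i=1}^m\ell_\phi(f,x_i^+,x_j^-),\tag{2.1}$$
$$R^\phi_\infty(f;\mathcal D)=\sup_{x^-\in\operatorname{supp}(\mathcal D_-)}\ell_\phi(f,\mathcal D_+,x^-),\tag{2.2}$$
$$\delta_{\mathcal D}(f,\phi,\epsilon)=\mathbf P_{x^-\sim\mathcal D_-}\Big[\ell_\phi(f,\mathcal D_+,x^-)<R^\phi_\infty(f;\mathcal D)-\epsilon\Big].\tag{2.3}$$
A number $\gamma$ in place of $\phi$ stands for the *step loss* $\mathbf 1_{(u<\gamma)}$, which recovers the notation of [1]. The risk to be bounded is $R_\infty(f;\mathcal D)=R^0_\infty(f;\mathcal D)$.

Theorem 5.1 of [1] asserts that, for every $\mathcal F$ and all $\epsilon,\gamma>0$,
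$$\begin{aligned}&\mathbf P_S\big[\exists f\in\mathcal F: R_\infty(f;\mathcal D)>R^\gamma_\infty(f;S)+\epsilon\big]\\&\qquad\le \mathcal N\Big(\mathcal F,\frac{\epsilon\gamma}8\Big)\Big(2n\,e^{-m\epsilon^2/8}+\big(\sup_{f\in\mathcal F}\delta_{\mathcal D}(f,\gamma,\epsilon/4)\big)^n\Big).\end{aligned}\tag{2.4}$$

For a counterexample, take $\gamma=1$, $\epsilon=1/2$, $m=64$ and $n=1$. Let $X=\{a,b_1,b_2,b_3\}$, with $\mathcal D_+$ concentrated at $a$ and $\mathcal D_-$ uniform on $\{b_1,b_2,b_3\}$. Let $\mathcal F=\{f_1,f_2\}$ be as in Table 1.

Table 1: Two ranking functions for which Eq. (2.4) fails.

| | $a$ | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|---|
| $f_1$ | 1 | −0.01 | 0.01 | 2 |
| $f_2$ | 1 | 0.01 | −0.01 | 2 |

Both functions rank $b_3$ above $a$, so $R_\infty(f_k;\mathcal D)=R^\gamma_\infty(f_k;\mathcal D)=1$. The margin-$\gamma$ loss of $f_k$ is $0$ at $b_k$ and $1$ at the other two negatives, so $\delta_{\mathcal D}(f_k,\gamma,\epsilon/4)=1/3$. One ball of radius $1/16$ around $f_1$ covers $\mathcal F$. The right side of Eq. (2.4) is therefore $2e^{-2}+1/3<0.61$. But if the sampled negative is $b_k$ with $k\in\{1,2\}$, then $R^\gamma_\infty(f_k;S)=0$. The left side is thus $2/3$.

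The fixed-function estimate [1, Eq. (A.7)] is correct. It does not pass from the center of a ball to the rest of the ball, because nearby functions can have very different step losses at the same margin.

## 3 Generalization Bound for the Infinite Push

We allow for the width of a ball by shifting the loss.

**THEOREM 3.1. (GENERALIZATION BOUND)** *Let $\phi$ be a loss, $r\ge0$, and $0\le\alpha<\epsilon$. Put $\psi(u)=\phi(u+4r)$. Then*
$$\mathbf P_S\big[\exists f\in\mathcal F: R_\infty(f;\mathcal D)>R^\phi_\infty(f;S)+\epsilon\big]\le\mathcal N(\mathcal F,r)\Big(e^{-2m(\epsilon-\alpha)^2}+q^n\Big),$$
*where*
$$q=\sup_{f\in\mathcal F}\ \mathbf P_{x^-\sim\mathcal D_-}\big[\ell_\psi(f,\mathcal D_+,x^-)<R_\infty(f;\mathcal D)-\alpha\big].$$

The quantity $q$ bounds the chance that one random negative fails to reveal the risk of a function to within $\alpha$. Choosing $r=\epsilon\gamma/8$ and $\alpha=3\epsilon/4$ gives the form used in [1].

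**COROLLARY 3.1. (CORRECTED FORMS OF EQ. (2.4))** *Let $\epsilon,\gamma>0$. The inequality*
$$\begin{aligned}&\mathbf P_S\big[\exists f\in\mathcal F: R_\infty(f;\mathcal D)>R^\phi_\infty(f;S)+\epsilon\big]\\&\qquad\le \mathcal N\Big(\mathcal F,\frac{\epsilon\gamma}8\Big)\Big(e^{-m\epsilon^2/8}+\big(\sup_{f\in\mathcal F}\delta_{\mathcal D}(f,\chi,\epsilon/4)\big)^n\Big)\end{aligned}\tag{3.5}$$
*holds in each of the following cases:*

*(a) $\phi$ and $\chi$ are both the ramp loss $u\mapsto\min\{1,\max\{0,1-u/\gamma\}\}$.*

*(b) $\phi$ and $\chi$ are step losses with margins $\gamma_1$ and $\gamma_2$ respectively, where $\gamma_2\ge0$ and $\gamma_1-\gamma_2\ge\epsilon\gamma/2$.*

*(c) $\phi$ and $\chi$ are both the step loss with margin $\gamma$, and $\mathbf P_{x^+\sim\mathcal D_+}[s\le f(x^+)<s+\epsilon\gamma/2]\le\epsilon/2$ for all $f\in\mathcal F$ and $s\in\mathbb R$.*

Cases (a) and (b) put no condition on $\mathcal F$ or $\mathcal D$. Case (a) gives the whole of [1, Theorem 5.1] once the margin loss there is defined as the ramp. Since the step loss dominates the ramp, it also bounds the left side of Eq. (2.4) exactly as printed, so only the definition of $\delta_{\mathcal D}$ needs to change.

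Case (b) keeps step losses throughout. For $\epsilon<1$ (otherwise the event is empty), one may keep the printed left side and use margin $(1-\epsilon/2)\gamma$ in $\delta_{\mathcal D}$. Alternatively, one may keep the printed right side and use empirical margin $(1+\epsilon/2)\gamma$. Case (c) gives Eq. (2.4) unchanged, for instance whenever each $f(x^+)$ has a density bounded by $1/\gamma$. In all three cases $2n$ improves to $1$.

The covering radius can also be made independent of $\epsilon$. With $r=\gamma/8$ and $\alpha=\epsilon/4$, Theorem 3.1 and the inequality $R_\infty(f;\mathcal D)\le R_\infty^{\gamma/2}(f;\mathcal D)$ bound the left side of Eq. (2.4) by
$$\mathcal N\Big(\mathcal F,\frac\gamma8\Big)\Big(e^{-9m\epsilon^2/8}+\big(\sup_{f\in\mathcal F}\delta_{\mathcal D}(f,\gamma/2,\epsilon/4)\big)^n\Big).\tag{3.6}$$

The idea of the proof is to represent each ball by a member whose true risk is nearly the largest in that ball. A violation anywhere in the ball then forces this member to have small empirical loss against every sampled negative. It is enough to test one of these negatives, and we can choose it without looking at the positives. Appendix A gives the full proof, and Appendix B derives the corollary.

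## 4 Optimality of the Correction

The failure of Eq. (2.4) is not a matter of constants or of small samples. The gap required in Corollary 3.1(b) is exactly the threshold at which the bound becomes true.

**THEOREM 4.1. (NECESSITY OF THE MARGIN GAP)** *Let $\epsilon,\kappa\in(0,1)$ and $\gamma>0$, and let $\gamma_1,\gamma_2\ge0$ satisfy $\gamma_1-\gamma_2<\epsilon\gamma/2$. There exist $X$, $\mathcal D$ and $\mathcal F$ with $\mathcal N(\mathcal F,\epsilon\gamma/8)=1$ and $\sup_{f\in\mathcal F}\delta_{\mathcal D}(f,\gamma_2,\epsilon/4)=0$ such that, for all $m$ and $n$,*
$$\mathbf P_S\big[\exists f\in\mathcal F: R_\infty(f;\mathcal D)>R^{\gamma_1}_\infty(f;S)+\epsilon\big]\ge(1-\kappa)^n.$$

Thus for any $n$ the probability of a violation can stay arbitrarily close to $1$, while the proposed bound, with or without the factor $2n$, tends to $0$ as $m\to\infty$. The printed statement is the case $\gamma_1=\gamma_2=\gamma$. The construction is in Appendix C.

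Restricting to the norm-bounded linear functions used by the algorithm does not rescue Eq. (2.4) either. Let $X$ be the closed disc of radius $\gamma$ about the origin in $\mathbb R^2$, with $\mathcal D_+$ concentrated at the origin and $\mathcal D_-$ uniform on the boundary. Take $\mathcal F=\{x\mapsto w\cdot x:\|w\|\le1\}$, $n=1$ and $\epsilon<1$. The covering number is finite. Each function has margin-$\gamma$ loss $1$ at all but at most one boundary point, so $\delta_{\mathcal D}=0$. Yet $w=-x_1^-/\gamma$ always has true risk $1$ and empirical margin risk $0$. Hence Eq. (2.4) fails for large $m$.

## 5 Conclusion and Open Questions

The generalization bound for the Infinite Push needs a small correction. Once corrected, it follows in a stronger form from one application of Hoeffding's inequality per ball of the cover.

Two questions seem worth pursuing. First, can the sup-norm cover be replaced by a sample-based measure of complexity while keeping a term like $q^n$? Second, the bound is informative only when $q<1$. It would be useful to have explicit estimates of $q$ for common kernels and distributions.

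## A Proof of Theorem 3.1

We use Hoeffding's inequality [4]: if $Z_1,\dots,Z_m$ are independent, take values in $[0,1]$ and have common mean $\mu$, then $\mathbf P\big[\frac1m\sum_i Z_i\le\mu-t\big]\le e^{-2mt^2}$ for every $t>0$.

*Proof.* Fix $0<t<\epsilon-\alpha$. Let $B$ be the set of members of $\mathcal F$ in one ball of a smallest cover. Before drawing the sample, choose $g\in B$ with
$$R_\infty(g;\mathcal D)\ge\sup_{f\in B}R_\infty(f;\mathcal D)-(\epsilon-\alpha-t).$$
Every $f\in B$ is within $2r$ of $g$, so $f(x^+)-f(x^-)\le g(x^+)-g(x^-)+4r$. As $\phi$ is non-increasing, $\ell_\psi(g,x^+,x^-)\le\ell_\phi(f,x^+,x^-)$. Hence, if some $f\in B$ has $R_\infty(f;\mathcal D)>R^\phi_\infty(f;S)+\epsilon$, then
$$R^\psi_\infty(g;S)\le R^\phi_\infty(f;S)<R_\infty(f;\mathcal D)-\epsilon\le R_\infty(g;\mathcal D)-\alpha-t.\tag{A.1}$$

Call $x^-$ *hard* if $\ell_\psi(g,\mathcal D_+,x^-)\ge R_\infty(g;\mathcal D)-\alpha$. Since $g\in\mathcal F$, the probability that $S_-$ contains no hard point is at most $q^n$. Otherwise, condition on $S_-$ and let $x_j^-$ be its first hard point. The variables $Z_i=\ell_\psi(g,x_i^+,x_j^-)$ are then independent, lie in $[0,1]$, and have common mean $\mu\ge R_\infty(g;\mathcal D)-\alpha$. Eq. (A.1) forces
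$$\frac1m\sum_{i=1}^m Z_i\le R^\psi_\infty(g;S)<\mu-t,$$
which has conditional probability at most $e^{-2mt^2}$.

A violation in $B$ therefore has probability at most $q^n+e^{-2mt^2}$. Sum over the $\mathcal N(\mathcal F,r)$ balls and let $t\uparrow\epsilon-\alpha$. □

## B Proof of Corollary 3.1

*Proof.* Apply Theorem 3.1 with $r=\epsilon\gamma/8$ and $\alpha=3\epsilon/4$, so that $2(\epsilon-\alpha)^2=\epsilon^2/8$ and $\psi(u)=\phi(u+\epsilon\gamma/2)$. In each case,
$$\ell_\chi(f,\mathcal D_+,x^-)\le\ell_\psi(f,\mathcal D_+,x^-)+\epsilon/2.$$
In (a), this holds because the ramp is $(1/\gamma)$-Lipschitz. In (b), $\chi\le\psi$. In (c), $\chi-\psi$ is the indicator of $[\gamma-\epsilon\gamma/2,\gamma)$, and the hypothesis applies.

Also $\chi(u)\ge\mathbf 1_{(u<0)}$ in each case. So the event defining $q$ implies
$$\ell_\chi(f,\mathcal D_+,x^-)<R_\infty(f;\mathcal D)-\epsilon/4\le R^\chi_\infty(f;\mathcal D)-\epsilon/4,$$
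and $q\le\sup_{f\in\mathcal F}\delta_{\mathcal D}(f,\chi,\epsilon/4)$. □

## C Proof of Theorem 4.1

*Proof.* Choose $0<s<\epsilon\gamma/8$ with $\gamma_1-4s<\gamma_2$. Let $X=[0,1]\cup[2,3]\cup\{4\}$. Let $\mathcal D_+$ be uniform on $[0,1]$, and let $\mathcal D_-$ put mass $\kappa$ at $4$ and spread the rest uniformly on $[2,3]$. Let $\mathcal F$ consist of the functions
$$f_T(x)=\begin{cases}\gamma_1-2s\,\mathbf 1_{(x\notin T)}, & x\in[0,1],\\ 2s\,\mathbf 1_{(x\notin T)}, & x\in[2,3],\\ \gamma_1+1, & x=4,\end{cases}$$
for finite sets $T\subset X$. All of them lie within $s$ of the function $c$ that takes the values $\gamma_1-s$, $s$ and $\gamma_1+1$ on the three pieces. The covering number is therefore $1$.

The point $4$ outscores every positive, so $R_\infty(f_T;\mathcal D)=1$ and $\ell_{\gamma_2}(f_T,\mathcal D_+,4)=1$. For $x^+\in[0,1]\setminus T$ and $x^-\in[2,3]\setminus T$, the score difference is $\gamma_1-4s<\gamma_2$. Thus $\ell_{\gamma_2}(f_T,\mathcal D_+,x^-)=1$ for $\mathcal D_-$-almost every $x^-$, and $\delta_{\mathcal D}(f_T,\gamma_2,\epsilon/4)=0$.

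With probability $(1-\kappa)^n$ the sample misses the point $4$. In that case let $T$ be the set of sampled points. Every sampled pair has score difference $\gamma_1$, so $R^{\gamma_1}_\infty(f_T;S)=0$, while $R_\infty(f_T;\mathcal D)=1>\epsilon$. □

When $\gamma_1=\gamma_2$, the center $c$ also has $\delta_{\mathcal D}=0$ and may be added to $\mathcal F$. The printed statement therefore fails for every $n$ even if centers must belong to the class.
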